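# Optimal and Computable Bounds on Test Tightness in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in structured models is often carried out through a linear programming (LP) relaxation, and it is exact when the relaxation is tight. Meshi, Mahdavi, Weller and Sontag proved that tightness carries over from $M$ training instances to test data, with an error of order $q^{1.5}/\sqrt M$ for an LP with $q$ variables. We determine the optimal form of their bound. With the same empirical loss, $q^{1.5}$ becomes $N\sqrt{\ln(q/N)}$, where $N\le q/2$ is the number of factors, and the rate improves to nearly $1/M$ when that loss is small. We also replace their margin by the *tightness radius*. This gives an optimal bound that depends on model size only through $\ln q$ and holds for every convex relaxation. For binary pairwise models the radius can be approximated within a constant factor, which makes the bound computable in polynomial time. With factors on three variables, approximating it within $q^{1-\epsilon}$ is NP-hard.

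## 1 Introduction

A structured predictor chooses many dependent labels at once by maximizing a learned score. The maximization is NP-hard in general, so it is commonly replaced by an LP relaxation. On real data this LP frequently has an integral optimum. Meshi et al. (2016) explained this by arguing that relaxed training favors tight training instances, and by proving that tightness generalizes to new ones. Their generalization theorem has three limitations. The sample size it requires is cubic in the size of the LP, its empirical term is hard to evaluate, and it relies on the relaxation being a polytope. They posed the last two as open problems.

This paper addresses all three. We first find the best possible rate for their loss, including all logarithmic factors. That rate is still polynomial in the number of factors, so further progress requires a different loss. We obtain one by measuring how far the scores can move before tightness is lost. The resulting bound implies theirs, covers semidefinite relaxations, and on natural grid models lowers the sample size from cubic to logarithmic in the size of the LP. For binary pairwise models we then give a polynomial-time version, whose empirical term exceeds theirs by at most $1/M$ and whose error term is of smaller order.

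## 2 Related Work

The closest work is Meshi et al. (2016), whose Theorem 4.1 is recalled in Eq. (1). Its journal version (Meshi et al., 2019) also gives a PAC-Bayes bound for a different quantity, the distance between the relaxed and exact solutions. Kulesza and Pereira (2007) had earlier bounded the prediction error of relaxed inference.

General tools developed for prediction error can be adapted to sharpen Eq. (1). Vector contraction (Maurer, 2016; Cortes et al., 2016) replaces $q^{1.5}$ by $\sqrt{Nq}$. The covering argument of Mustafa et al. (2021) gives roughly $N\ln M\sqrt{\ln(qM)}$. Gaussian perturbation of the weights (Langford and Shawe-Taylor, 2002; McAllester, 2007; Biggs and Guedj, 2022) gives $N\sqrt{\ln(qM)}$. Our coefficient $N\sqrt{\ln(q/N)}$ improves on each of these, and our radius bound has no factor $N$.

For halfspaces, Larsen and Schalburg (2025) proved a margin bound matching the lower bound of Grønlund et al. (2020). Our rate has the same shape, and our lower bound likewise exploits undersampled inputs. Their upper bound relies on the loss being a function of one inner product, and it charges a full unit for every small margin. Neither is true of the losses studied here. We combine Gaussian perturbation with the Rademacher view of PAC-Bayes (Meir and Zhang, 2003; Kakade et al., 2008), in its shifted form (Yang et al., 2019). A further multi-scale step retains the original ramp loss without a logarithmic penalty.

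Measuring a margin by the smallest harmful perturbation is an established idea (Renegar, 1994; Wei and Ma, 2020). Work on stability asks when perturbations preserve the optimal labeling or a part of it (Lang et al., 2018, 2019; Friedlander, 2026). The tightness radius lets the labeling change freely. Our algorithm for it builds on persistency and bisubmodularity in roof duality (Hammer et al., 1984; Kolmogorov, 2012), and on the tightness of balanced models (see Weller et al., 2016).

## 3 Background

An output $y=(y_1,\dots,y_n)$ has finitely many, and at least two, labels per variable. Its score is $\sum_c\theta_c(y_c)$, where $c$ ranges over $N$ factors that include all singletons. Let $q\ge2N$ be the number of pairs $(c,y_c)$.

An input $x$ and weights $w\in\mathbb R^d$ give the score vector $\theta_x=\Phi_xw\in\mathbb R^q$. The matrix $\Phi_x$ is measurable in $x$, and its rows are feature vectors of Euclidean norm at most $\hat R$. Factors may share weights or use separate blocks of $w$. Training inputs $x_1,\dots,x_M$ are drawn independently from $P$, and $\hat{\mathbb E}_M$ denotes the average over them.

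The local polytope $\mathcal M_L\subset\mathbb R^q$ consists of the families of distributions $(\mu_c)$ that agree on single-variable marginals. Its integral vertices are the indicator vectors $\mu^y$ of labelings. More generally, a *relaxation* is a compact convex set $\mathcal M\subset\mathbb R^q$ containing every $\mu^y$. We take $\mathcal M=\mathcal M_L$ unless stated otherwise. A vector $\theta$ is *loose* if
$$\max_{\mu\in\mathcal M}\theta^\top\mu>\max_y\theta^\top\mu^y,$$
and *tight* otherwise. Let $\mathcal L(\theta)$ be the indicator that $\theta$ is loose. We assume that loose vectors exist, since otherwise there is nothing to bound.

Let $I^*(\theta)$ and $F^*(\theta)$ be the best scores of an integral and of a fractional vertex of $\mathcal M_L$. The *margin* is $\Gamma=I^*-F^*$. Put
$$\operatorname{ramp}(u)=\min\{1,\max\{0,1-u\}\},\qquad \varphi_\gamma(\theta)=\operatorname{ramp}(\Gamma(\theta)/\gamma).$$
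Meshi et al. (2016) proved that with probability at least $1-\delta$, all $\|w\|_2\le B$ satisfy
$$\mathbb E_P[\mathcal L]\le\hat{\mathbb E}_M[\varphi_\gamma]+O\!\left(\frac{q^{1.5}B\hat R}{\gamma\sqrt M}\right)+\sqrt{\frac{8\ln(2/\delta)}M}.\tag{1}$$
Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

## 4 Analysis

Section 4.1 defines the tightness radius and compares it with the margin. Section 4.2 gives the optimal generalization bound for both. Section 4.3 shows how to evaluate the radius bound.

### 4.1 The Tightness Radius

**Definition.** The *tightness radius* of $\theta$, and its loss at scale $\rho>0$, are
$$r(\theta)=\inf\{\|\xi\|_\infty:\ \theta+\xi\text{ is loose}\},\qquad\psi_\rho(\theta)=\operatorname{ramp}(r(\theta)/\rho).$$

The definition applies to any relaxation. The function $r$ is 1-Lipschitz for $\|\cdot\|_\infty$ and vanishes on loose vectors.

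In the local polytope every $\mu_c$ is a distribution. Adding $\xi$ therefore changes each of $I^*$ and $F^*$ by at most $\sum_c\|\xi_c\|_\infty$, so
$$|\Gamma(\theta+\xi)-\Gamma(\theta)|\le2\sum_c\|\xi_c\|_\infty\le2N\|\xi\|_\infty.\tag{2}$$
Loose vectors have negative margin, and hence
$$r\ge\frac{\Gamma}{2N},\qquad\mathcal L\le\psi_{\gamma/(2N)}\le\varphi_\gamma.\tag{3}$$
Section 4.3.1 gives models in which $r$ is of the order of $\Gamma$ itself.

### 4.2 Generalization at the Optimal Rate

We treat two settings together.

| | Relaxation | Loss $\ell$ | $s$ | $k$ |
|---|---|---|---|---|
| (a) | arbitrary | $\psi_\rho$ | $\max\{1,(B\hat R/\rho)^2\}$ | $q$ |
| (b) | $\mathcal M_L$ | $\varphi_\gamma$ | $\max\{1,(NB\hat R/\gamma)^2\}$ | $q/N$ |

Define the increasing function
$$\mathcal E(p)=\sqrt{p\cdot\frac{s\ln(ek/p)+\ln(1/\delta)}M}+\frac{s\ln(ekM/s)+\ln(1/\delta)}M,\qquad 0\le p\le1,$$
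where the first term is zero at $p=0$.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds in both settings. For every $P$, every $M\ge s$ and every $0<\delta<1$, with probability at least $1-\delta$, all $\|w\|_2\le B$ satisfy*
$$\mathbb E_P[\mathcal L(\theta_x)]\le\hat p+C\,\mathcal E(\hat p),\qquad\text{where }\hat p=\hat{\mathbb E}_M[\ell(\theta_x)].\tag{4}$$

*Proof.* We write $P$ and $\hat P$ for true and empirical expectations, and $g$ for a standard Gaussian vector in $\mathbb R^d$. We use the following inequality, proved in Appendix A.1.

**Lemma 4.2.** *Let $G(x,v)\in\{0,1\}$ be measurable, let $\sigma,\lambda>0$, and put $H_w(x)=\mathbb E_g\,G(x,w+\sigma g)$. Let $\chi:[0,1]\to[0,1]$ be nondecreasing and 2-Lipschitz, with $\chi(0)=0$. With probability at least $1-2\delta'$, all $\|w\|_2\le B$ satisfy*
$$|(P-\hat P)\chi(H_w)|\le4\lambda(P+\hat P)H_w+\frac{B^2/(2\sigma^2)+\ln(1/\delta')}{\lambda M}.$$

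Let $u=u(x,w)$ be $r(\theta_x)/\rho$ in setting (a) and $\Gamma(\theta_x)/\gamma$ in setting (b). Then $\ell=\operatorname{ramp}(u)$, and it suffices to bound $P(u\le0)$.

*Step 1: the effect of noise.* Put $Z=\|\Phi_xg\|_\infty/\hat R$ in (a), and $Z=\sum_c\|(\Phi_xg)_c\|_\infty/(N\hat R)$ in (b). The Lipschitz property of $r$ in (a), and Eq. (2) in (b), give
$$|u(x,w+\sigma g)-u(x,w)|\le2\sigma\sqrt s\,Z/B.$$
Each coordinate $X$ of $\Phi_xg/\hat R$ has $\mathbb Ee^{X^2/4}\le\sqrt2$. In (b), apply Jensen's inequality to the average over $c$. Bounding each maximum of exponentials by their sum then gives $\mathbb Ee^{Z^2/4}\le\sqrt2\,k$ in both settings. So for $0<\eta\le1/4$,
$$\Pr\big[Z\ge3\sqrt{\ln(k/\eta)}\big]\le\sqrt2\,k(\eta/k)^{9/4}\le\eta.$$
Given $0<t\le1$, take $\sigma=Bt/(12\sqrt{s\ln(k/\eta)})$. The noise then moves $u$ by less than $t/2$ with probability at least $1-\eta$. Moreover $B^2/(2\sigma^2)=72s\ln(k/\eta)/t^2$.

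*Step 2: comparing frequencies of intervals.* Let $I$ be an interval and $I^t$ its open $t$-neighborhood. Put $T(\eta)=s\ln(k/\eta)+\ln(1/\delta)$ and fix $0<\lambda\le1$. We claim that with probability at least $1-\delta\eta/2$, all $\|w\|_2\le B$ satisfy
$$\hat P(u\in I)\le2P(u\in I^t)+O\!\left(\eta+\frac{T(\eta)}{t^2M}\right),\tag{5}$$
$$P(u\in I)\le\hat P(u\in I^t)+O\!\left(\lambda\hat P(u\in I^t)+\lambda\eta+\frac{T(\eta)}{\lambda t^2M}\right).\tag{6}$$

Take $G(x,v)=\mathbf 1\{u(x,v)\in I^{t/2}\}$ and $\delta'=\delta\eta/8$. The numerator in Lemma 4.2 is then $O(T(\eta)/t^2)$. By Step 1, $H_w\ge3/4$ when $u\in I$, and $H_w\le\eta$ when $u\notin I^t$.

First apply the lemma with $\chi$ the identity and with $1/20$ in place of $\lambda$. It shows that each of $PH_w$ and $\hat PH_w$ is at most $3/2$ times the other, plus $O(T(\eta)/(t^2M))$. Since
$$\tfrac34\mathbf 1\{u\in I\}\le H_w\le\mathbf 1\{u\in I^t\}+\eta,$$
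Eq. (5) follows.

Next apply it with the given $\lambda$ and with the $\chi$ that is 0 on $[0,1/4]$, 1 on $[3/4,1]$, and linear in between. Now
$$\mathbf 1\{u\in I\}\le\chi(H_w)\le\mathbf 1\{u\in I^t\}.$$
Bounding $PH_w$ by the first application gives Eq. (6).

*Step 3: recovering the ramp.* Fix $\eta\in\{2^{-2},2^{-3},\dots\}$ and write $T=T(\eta)$. Let $K\ge3$ be the least integer with $4^KT\ge\eta M$, and put $\varepsilon=2^KT/M$. Then
$$2^{-K}\eta\le\varepsilon\le8T/M+2\sqrt{\eta T/M}.$$
Consider any $w$ with $\hat p\le4\eta$. It has $\hat P(u\le1/2)\le8\eta$. Let $\beta=P(0<u<3/8)$.

Apply Eq. (6) with $t=1/8$ and $\lambda=2^{-K}$ to the intervals $(-\infty,0]$ and $(-\infty,3/8]$. Averaging the two inequalities gives
$$P(u\le0)+\beta/2\le\tfrac12\hat P(u\le\tfrac14)+\tfrac12\hat P(u\le\tfrac12)+O(\varepsilon).\tag{7}$$

The right side charges small positive values of $u$ more than the ramp does. The spare term $\beta/2$ will pay for the difference. Let $I_j=[2^{-j},1/4]$ for $j\ge3$. For $3\le j\le K$, apply Eq. (5) to $I_j$, with $t=2^{-j}$ and with $\eta_j=4^{j-K}\eta$ in place of $\eta$. We have $I_j^t\subseteq(0,3/8)$ and $\eta_j\le4^jT/M$. Also $T(\eta_j)\le(1+K-j)T$, because $T\ge s\ln4$. Hence
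$$\hat P(u\in I_j)\le2\beta+O\big((1+K-j)4^jT/M\big).$$
For $j>K$ we use $\hat P(u\in I_j)\le8\eta$. Pointwise,
$$u\,\mathbf 1\{0<u\le\tfrac14\}\le\sum_{j\ge3}2^{-j}\mathbf 1\{u\in I_j\}.$$
Since $\sum_{j\ge3}2^{-j}=1/4$ and $\sum_{j\le K}(1+K-j)2^j=O(2^K)$, we obtain
$$\hat P\big[u\,\mathbf 1\{0<u\le\tfrac14\}\big]\le\beta/2+O(\varepsilon).\tag{8}$$
Adding Eqs. (7) and (8) cancels $\beta$. Furthermore,
$$\tfrac12\mathbf 1\{u\le\tfrac14\}+\tfrac12\mathbf 1\{u\le\tfrac12\}-u\,\mathbf 1\{0<u\le\tfrac14\}\le\operatorname{ramp}(u).$$
Therefore $P(u\le0)\le\hat p+O(\varepsilon)$.

*Step 4: choosing $\eta$.* Step 3 fails with probability at most $(2+4/3)\delta\eta/2$. These probabilities sum to less than $\delta$, so we may assume that it holds for all $\eta$ at once. Given $w$, let $\bar p=\max\{\hat p,s/M\}\le1$ and choose the dyadic $\eta\in[\bar p/4,\bar p/2)$. Then $T\le s\ln(4k/\bar p)+\ln(1/\delta)$, so $T/M$ is at most a constant times the second term of $\mathcal E(\hat p)$.

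If $\bar p=\hat p$, then $\sqrt{\eta T/M}$ is at most a constant times the first term. Otherwise $\eta M\le s\le T$, and so $\sqrt{\eta T/M}\le T/M$. In both cases $\varepsilon=O(\mathcal E(\hat p))$. ∎

To compare with Eq. (1), let $\gamma\le2NB\hat R$; no margin can exceed this value. Use $\mathcal E(\hat p)\le\mathcal E(1)$ and $x\ln(1/x)\le\sqrt x$, and note that any bound above 1 holds trivially. Setting (b) then gives
$$\mathbb E_P[\mathcal L]\le\hat{\mathbb E}_M[\varphi_\gamma]+O\!\left(\frac{N\sqrt{\ln(q/N)}\,B\hat R}{\gamma\sqrt M}+\sqrt{\frac{\ln(1/\delta)}M}\right).\tag{9}$$
The hypotheses and the empirical term are those of Eq. (1), and the coefficient is smaller by a factor of at least $\sqrt q$. When the empirical loss vanishes, Eq. (4) also improves the rate from $M^{-1/2}$ to $(\ln M)/M$.

#### 4.2.1 Matching lower bounds

At constant confidence, no uniform bound with either loss can improve on Theorem 4.1 by more than a constant factor. The proof is in Appendix A.2.

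**Proposition 4.3.** *Put $\delta=1/2$ in $\mathcal E$, and let $b\ge1$ be an integer.*

- *In setting (a), take the local polytope of $b$ disjoint triangles of binary variables, so that $k=18b$.*
- *In setting (b), take a cycle of $n\ge3$ variables with $b+1$ labels, so that $N=2n$ and $k=(b+1)(b+2)/2$.*

*There is an absolute constant $c>0$ with the following property. Whenever $M\ge s\ge1152$ and $0\le p\le1$, there are features and a distribution $P$ such that, with probability at least $c$, some $\|w\|_2\le B$ has*
$$\hat p\le p\qquad\text{and}\qquad\mathbb E_P[\mathcal L]\ge\hat p+c\min\{1,\mathcal E(p)\}.$$

### 4.3 Computing the Bound

Since $\mathcal E$ is increasing, Eq. (4) stays valid when $r$ is replaced by any lower bound. One is available for every relaxation $\mathcal M\subseteq[0,1]^q$. If $\mu^y$ is optimal over $\mathcal M$ for the scores $\theta+\lambda(\mathbf 1-2\mu^y)$, then $r(\theta)\ge\lambda$. Indeed, $(\mathbf 1-2\mu^y)^\top(\mu-\mu^y)=\|\mu-\mu^y\|_1$, so $\mu^y$ is optimal for every $\theta+\xi$ with $\|\xi\|_\infty\le\lambda$. This is the usual worst-case perturbation check for stability (compare Lang et al., 2019). It fails whenever two labelings nearly tie, even if the radius is large.

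For binary pairwise models we can estimate the radius itself. Use the labels $\pm1$ and write the score, up to a constant, as $\sum_ih_iy_i+\sum_{ij}J_{ij}y_iy_j$. Let $\tau_{ij}$ be the sign of $J_{ij}$, with the sign of 0 taken as $+1$. Define
$$f(z)=\sum_ih_iz_i-\sum_{ij}|J_{ij}|\,|z_i-\tau_{ij}z_j|,\qquad z\in[-1,1]^n.\tag{10}$$
Among couplings with means $z_i,z_j$, the largest expectation of $\tau_{ij}y_iy_j$ is $1-|z_i-\tau_{ij}z_j|$. Thus $f(z)$ is, up to a constant, the best LP value with means $z$. In particular, $\theta$ is tight exactly when $f$ has a maximizer in $\{\pm1\}^n$.

A cycle is *frustrated* if its signs $\tau_{ij}$ multiply to $-1$. Let $n_i=1+\deg(i)$ be the number of factors containing $i$.

**Test at level $\lambda>0$.**

1. Find any maximizer $z$ of $f(z)-\lambda\sum_in_i|z_i|$ over $[-1,1]^n$.
2. Form the subgraph induced by $S=\{i:z_i=0\}$.
3. Reject if this subgraph has a frustrated cycle, or a cycle through an edge with $|J_{ij}|\le\lambda$. Otherwise accept.

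The first step is an LP of size $O(N)$. The last takes linear time, by propagating signs and finding bridges.

**Proposition 4.4.** *If the test accepts, then $r(\theta)\ge\lambda$. If it rejects, then $r(\theta)\le4\lambda$.*

The proof is in Appendix B.1. To obtain a loss, run the test at $\lambda=2^{-j}\rho$ for $0\le j\le\lceil\log_2M\rceil$. Let $\tilde r$ be the largest accepted level, or 0 if there is none, and put $\tilde\psi_\rho=1-\tilde r/\rho$.

**Corollary 4.5.** *For binary pairwise models, $\tilde\psi_\rho$ is computable in polynomial time from rational $\theta$ and $\rho$, and*
$$\psi_\rho\le\tilde\psi_\rho\le\psi_{8\rho}+1/M\le\varphi_{16N\rho}+1/M.$$
*Hence Theorem 4.1(a) holds with $\tilde\psi_\rho$ in place of $\psi_\rho$. For $\gamma\le2NB\hat R$ and $\rho=\gamma/(16N)$, this computable bound, truncated at 1, is at most*
$$\hat{\mathbb E}_M[\varphi_\gamma]+O\!\left(\frac{N\sqrt{\ln q}\,B\hat R}{\gamma\sqrt M}+\sqrt{\frac{\ln(1/\delta)}M}\right).$$

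*Proof.* Proposition 4.4 gives $\tilde r\le r$, and hence the first inequality. The second is immediate if $\tilde r=\rho$. If $0<\tilde r<\rho$, then level $2\tilde r$ was rejected, so $r\le8\tilde r$. If $\tilde r=0$, then $r\le4\rho/M$. The second inequality follows in both cases, and the third is Eq. (3). The final statement is derived in the same way as Eq. (9). ∎

For binary pairwise models, which include all those in the experiments of Meshi et al. (2016), this supplies the tractable bound they asked for, with a better rate than Eq. (1). A similar approximation of the radius for larger factors would imply P = NP, as we prove in Appendix B.2.

**Proposition 4.6.** *Fix $0<\epsilon<1$. For binary models whose factors have at most three variables, it is NP-hard to compute a number $\tilde r$ with $\tilde r\le r(\theta)\le q^{1-\epsilon}\tilde r$.*

#### 4.3.1 Grid models

Consider a binary model on a four-neighbor grid. Start from a best labeling. On one unit square, substitute uniform marginals, with three edges supported on equal labels and one on unequal labels, and adjust the adjacent edges accordingly. At most 16 factors change, and each loses at most $2B\hat R$. No labeling respects this support, so the new point is a mixture of fractional vertices. Hence $\Gamma\le32B\hat R$ on every instance.

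It follows that $\hat{\mathbb E}_M[\varphi_\gamma]\le1/2$ forces $\gamma\le64B\hat R$. To fall below $1/2$, Eq. (1) therefore needs $M=\Omega(N^3)$, and even the optimal bound (b) needs $M=\Omega(N^2)$.

Now suppose that every training instance satisfies $|h_i|-\sum_j|J_{ij}|\ge\beta/2$ for all $i$, with $\beta>0$ fixed. This is the strong-singleton condition of Meshi et al. (2016) in our notation. Since $n_i\le5$, for $\lambda<\beta/10$ the objective of the test is strictly monotone in each coordinate. Thus $S$ is empty and $r\ge\beta/10$. Setting (a) gives
$$\mathbb E_P[\mathcal L]=O\!\left(\frac{s\ln(eqM/s)+\ln(1/\delta)}M\right),\qquad s=\max\{1,(10B\hat R/\beta)^2\}.$$
If $B\hat R/\beta$ is bounded, as it can be when pixels share weights, then $O(\ln N)$ samples suffice for any fixed accuracy and confidence.

## 5 Conclusion

We have determined, up to constants, the uniform rate at which tightness generalizes under the margin loss and under the radius loss. A polynomial dependence on the number of factors is unavoidable for the first and absent for the second. The radius also applies to non-polyhedral relaxations, and it can be estimated efficiently in binary pairwise models.

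Several questions remain. Our lower bounds share weights between factors, so a better rate may hold when each factor has its own block. The computable bound of Corollary 4.5 can lose a factor $\sqrt{\ln q}$ against Eq. (9). Proposition 4.6 concerns the radius only, and leaves room for other tractable losses in higher-order models. Finally, we have not optimized constants or measured the radius on real data.

## Appendix

## A Generalization Bounds

### A.1 Proof of Lemma 4.2

The map $w\mapsto H_w(x)$ is continuous. So all suprema over the ball $\|w\|_2\le B$ below are measurable and attained. Fix a sign and put
$$X=\lambda M\sup_w\big[\pm(P-\hat P)\chi(H_w)-4\lambda(P+\hat P)H_w\big].$$
By Jensen's inequality, replacing $P$ with the average over an independent second sample can only increase $\mathbb Ee^X$. Swap the $m$-th points of the two samples according to independent uniform signs $\epsilon_m$. The subtracted term is unchanged by these swaps. Splitting the supremum between the samples and applying Cauchy–Schwarz gives
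$$\mathbb Ee^X\le\mathbb E\exp\sup_w\sum_m\big[2\lambda\epsilon_m\chi(H_w(x_m))-8\lambda^2H_w(x_m)\big].$$

We now replace $\chi(H)$ by $2H$ one index at a time, following the contraction argument of Ledoux and Talagrand (1991). Condition on everything except $\epsilon_m$, and write the sum as $a(w)+\epsilon_mb(w)$ with $b(w)=2\lambda\chi(H_w(x_m))$. Let $c(w)=4\lambda H_w(x_m)-b(w)$. Both $b$ and $c$ are nonnegative, nondecreasing functions of $H_w(x_m)$.

Let $w_\pm$ maximize $a\pm b$, with maxima $U_+\ge U_-$. Adding the two optimality inequalities gives $b(w_+)\ge b(w_-)$. If equality holds, then $a(w_+)=a(w_-)$ and we may take $w_+=w_-$. Otherwise $H_{w_+}(x_m)>H_{w_-}(x_m)$. In both cases $c(w_+)\ge c(w_-)=:c_0\ge0$, so
$$e^{\sup(a+b+c)}+e^{\sup(a-b-c)}\ge e^{U_++c_0}+e^{U_--c_0}\ge e^{U_+}+e^{U_-}.$$
Thus the replacement does not decrease the expectation.

After all replacements, the sum equals $\mathbb E_gY(w+\sigma g)$, where
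$$Y(v)=\sum_m(4\lambda\epsilon_m-8\lambda^2)G(x_m,v).$$
The relative entropy between the laws of $w+\sigma g$ and $\sigma g$ is $\|w\|_2^2/(2\sigma^2)$. The Donsker–Varadhan inequality therefore gives
$$\sup_w\mathbb E_gY(w+\sigma g)\le B^2/(2\sigma^2)+\ln\mathbb E_ge^{Y(\sigma g)}.$$
Since $\cosh(4\lambda)\le e^{8\lambda^2}$, we have $\mathbb E_\epsilon e^{Y(v)}\le1$ for every $v$. Hence $\mathbb Ee^X\le e^{B^2/(2\sigma^2)}$. Markov's inequality, applied for each sign, completes the proof. ∎

### A.2 Proof of Proposition 4.3

**A cycle that detects active labels.** Take a cycle of $n\ge3$ variables with labels $0,\dots,b$, and declare some of the nonzero labels *active*. At each variable, label 0 and the active labels score $a>0$. One edge gives score $a$ to unequal labels, and the remaining edges give score $a$ to equal labels. All other scores are zero.

Suppose label $j$ is active. Uniform marginals on $\{0,j\}$ attain $2na$, while every labeling scores at most $(2n-1)a$. So the instance is loose.

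Suppose no label is active. Points of $\mathcal M_L$ are circulations in the digraph with arcs $(i,y_i)\to(i+1,y_{i+1})$, carrying one unit through each layer $i$. By flow decomposition, each vertex of $\mathcal M_L$ is a simple directed cycle that winds $\omega$ times, scaled by $1/\omega$. A fractional vertex has $\omega\ge2$, so its entries are at most $1/2$ and its score is at most $3na/2$. The all-zero labeling then shows that
$$\Gamma\ge(n/2-1)a\ge Na/12.$$
By Eq. (3), also $r\ge a/24$.

In setting (b), take $a=12\gamma/N$. In setting (a), take $a=24\rho$, and let the $j$-th triangle be a copy of this construction with labels $\{0,j\}$. A disjoint union is tight exactly when all its components are. So in both settings $\ell=\mathcal L$, and their common value indicates whether some label is active.

**Features.** An input $x$ is a set of at most $b$ coordinates from $\{1,\dots,d-1\}$. Label $j\ge1$ has feature vector $\hat Re_i$ if $i$ is the $j$-th element of $x$, and zero if $|x|<j$. Label 0 and the rewarded edge assignments have feature vector $\hat Re_0$. The other edge assignments have feature vector zero.

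Let $m=\lfloor s/576\rfloor-1\ge1$. For a set $W$ of at most $m$ coordinates, put
$$w=\frac a{\hat R}\Big(e_0+\sum_{i\in W}e_i\Big).$$
Then $\|w\|_2\le B$ in both settings, and $\ell=\mathcal L=\mathbf 1\{x\cap W\ne\emptyset\}$.

Let $l=\lfloor\log_2(2b)\rfloor$ and $\nu=M/m\ge576$. Since $m\le s=O(m)$ and $\ln(ek)=O(l)$,
$$\mathcal E(p)=O\!\left(\frac l\nu+\frac{\ln\nu}\nu+\sqrt{\frac{pl}\nu}+\sqrt{\frac{p\ln(e/p)}\nu}\right).$$
It suffices to attain each of these four terms, truncated at 1, by some distribution.

**Distributions.** Give mass $\pi$ to each of $V$ inputs, called *atoms*, and give the remaining mass to the empty set. We need every set of at most $v$ atoms to be exactly the set of atoms met by some $W$. This can be arranged in two cases.

- If $v=m$, let the atoms be distinct singletons.
- If $v=V\le ml$, split the atoms into at most $m$ groups of size at most $l$. Create one coordinate for each nonempty subset of each group. An atom consists of the coordinates whose subsets contain it, and there are at most $2^{l-1}\le b$ of these.

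Call an atom *light* if it is sampled at most $(1-\epsilon)\pi M$ times, and let $\alpha$ be the probability of this event. Given the count of one atom, the count of another is binomial and stochastically decreasing in the first. So the lightness events are pairwise negatively correlated, and the number of light atoms has variance at most its mean $\alpha V$.

If $\alpha V\ge e^{-27}v$, the Paley–Zygmund inequality shows that with constant probability there are $\Omega(v)$ light atoms. Let $W$ select as many of them as possible, up to $v$. Then
$$\hat p\le(1-\epsilon)\pi v,\qquad\mathbb E_P[\mathcal L]-\hat p=\Omega(\epsilon\pi v).$$
We use the following four choices.

| $v$ | $V$ | $\pi$ | $\epsilon$ | Lower bound on $\alpha$ | Order of $\epsilon\pi v$ |
|---|---|---|---|---|---|
| $\min\{ml,M\}$ | $v$ | $1/(2M)$ | $1$ | $1/2$ | $\min\{1,l/\nu\}$ |
| $m$ | $\lfloor1/\pi\rfloor$ | $(\ln\nu)/(4M)$ | $1$ | $\nu^{-1/2}$ | $(\ln\nu)/\nu$ |
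| $ml$ | $v$ | $p/(2v)$ | $\sqrt{3/(\pi M)}$ | $e^{-27}$ | $\sqrt{pl/\nu}$ |
| $m$ | $\lfloor1/\pi\rfloor$ | $p/(2v)$ | $\sqrt{(3+\frac19\ln\frac1p)/(\pi M)}$ | $e^{-27}p$ | $\sqrt{p\ln(e/p)/\nu}$ |

In the first two rows $\alpha=(1-\pi)^M$, which is at least both $1-\pi M$ and $e^{-2\pi M}$. The last two rows are needed only for $p>0$. They use the reverse Chernoff bound of Klein and Young (2015): if $\epsilon,\pi\in(0,1/2]$ and $\epsilon^2\pi M\ge3$, then
$$\Pr[\operatorname{Bin}(M,\pi)\le(1-\epsilon)\pi M]\ge e^{-9\epsilon^2\pi M}.$$
Provided $\epsilon\le1/2$ in the last two rows, every row has $\alpha V\ge e^{-27}v$ and $(1-\epsilon)\pi v\le p$, as required.

If $\epsilon>1/2$ in the third row, then $p<24l/\nu$. Its term is then $O(l/\nu)$, and the first row covers it. If $\epsilon>1/2$ in the fourth row, then $p<24\ln(e/p)/\nu$. Its term is then $O((\ln\nu)/\nu)$: for $p\ge1/\nu$ substitute this inequality, and for $p<1/\nu$ use that $p\ln(e/p)$ is increasing. So the second row covers it. ∎

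## B Computing the Tightness Radius

Both proofs below use a standard rounding argument.

**Rounding.** *If the coordinates of $v\in[-1,1]^n$ that lie in $(-1,1)$ induce no frustrated cycle, then there is a random labeling $y$ with $\mathbb Ey=v$ and $\mathbb Ef(y)=f(v)$.*

On the induced subgraph we can write $\tau_{ij}=\varsigma_i\varsigma_j$ with $\varsigma_i=\pm1$, by propagating signs along a spanning forest (Harary, 1953). Draw $U$ uniformly from $[-1,1]$. Put $y_i=\varsigma_i\operatorname{sign}(\varsigma_iv_i-U)$ on this subgraph, and $y_i=v_i$ elsewhere. Then $\mathbb Ey=v$, and $\mathbb E|y_i-\tau_{ij}y_j|=|v_i-\tau_{ij}v_j|$ on every edge. Inside the subgraph this follows from the common threshold $U$. On any other edge one endpoint is fixed at $\pm1$, so the expression is affine in the other endpoint.

### B.1 Proof of Proposition 4.4

**The test accepts.** Let $\|\xi\|_\infty=\rho<\lambda$, and let $f'$ be the function (10) for $\theta+\xi$. We show that $\theta+\xi$ is tight.

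First, $f'-f$ is $\rho n_i$-Lipschitz in coordinate $i$. The singleton factor contributes at most $\rho$. On an edge, write
$$\xi_{ij}=c_0+c_1y_i+c_2y_j+c_3y_iy_j.$$
Then $c_1+c_3y_j=(\xi_{ij}(1,y_j)-\xi_{ij}(-1,y_j))/2$, so $|c_1|+|c_3|\le\rho$. The edge term of $f$ is $-J_{ij}^+|z_i-z_j|-J_{ij}^-|z_i+z_j|$, where $J^\pm$ denote the positive and negative parts. These two coefficients change by $|c_3|$ in total. So each edge also contributes at most $|c_1|+|c_3|\le\rho$.

Let $v$ maximize $f'$, and let $z$ be the point found by the test. Let $\operatorname{clip}$ denote coordinatewise projection onto $[-1,1]$, and put
$$v^+=\operatorname{clip}(v+z),\qquad z^-=v+z-v^+.$$
Both points lie in the cube. The maps $t\mapsto\operatorname{clip}(t)$ and $t\mapsto t-\operatorname{clip}(t)$ are odd and nondecreasing. So on every edge
$$|v_i^+-\tau_{ij}v_j^+|+|z_i^--\tau_{ij}z_j^-|=|(v_i+z_i)-\tau_{ij}(v_j+z_j)|\le|v_i-\tau_{ij}v_j|+|z_i-\tau_{ij}z_j|.$$
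As $v^++z^-=v+z$, this gives $f(v^+)+f(z^-)\ge f(v)+f(z)$.

The number $v_i^+-v_i=z_i-z_i^-$ lies between 0 and $z_i$, so $|z_i|-|z_i^-|=|v_i^+-v_i|$. Put $\Lambda=\sum_in_i|v_i^+-v_i|$. Optimality of $z$ gives $f(z)-f(z^-)\ge\lambda\Lambda$. Optimality of $v$ now gives
$$0\ge f'(v^+)-f'(v)\ge f(v^+)-f(v)-\rho\Lambda\ge(\lambda-\rho)\Lambda.$$
Hence $v^+=v$, which forces $v_i=\operatorname{sign}(z_i)$ for every $i\notin S$.

Because the test accepted, every cycle within $S$ is unfrustrated and has $|J_{ij}|>\lambda$ on all its edges. These edges keep their signs under $\xi$. Rounding therefore applies to $f'$ and $v$, and produces an integral maximizer. Thus $r(\theta)\ge\lambda$.

**The test rejects.** Let $Q$ be the cycle that causes rejection. If $Q$ is unfrustrated, fix an edge $e=ij$ of $Q$ with $|J_e|\le\lambda$. If $Q$ is frustrated, omit every term involving $e$ below.

By the sum rule for supergradients, $z$ remains optimal when the penalty and the edge term of $e$ are replaced by suitable linearizations at $z$. That is, there are $|\zeta_l|\le\lambda n_l$ and $|\kappa|\le|J_e|$ such that $z$ maximizes
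$$f'(v)=f(v)+|J_e|\,|v_i-\tau_ev_j|+\kappa(v_i-\tau_ev_j)+\zeta^\top v.$$
This is the function (10) of a score vector $\theta'$ obtained by two changes.

- For every variable $l$, add $\zeta_ly_l/n_l$ to each factor containing $l$.
- Add $|J_e|\,|y_i-\tau_ey_j|+\kappa(y_i-\tau_ey_j)-2|J_e|$ to the edge $e$.

The first change moves each entry by at most $2\lambda$. The second takes only the values $-2|J_e|$ and $\pm2\kappa$, and it makes the coupling of $e$ zero. Hence $\|\theta'-\theta\|_\infty\le4\lambda$.

The LP for $\theta'$ has an optimum with means $z$, which vanish on $Q$. On each edge of $Q$, we may take this optimum to be supported on $y_i=\tau_{ij}y_j$. On $e$ either sign is optimal, so we can choose $\tau_e$ to make the signs along $Q$ multiply to $-1$.

Now add $\epsilon\tau_{ij}y_iy_j$ to each edge of $Q$, for any $\epsilon>0$. The chosen optimum gains $\epsilon|Q|$, while every labeling gains at most $\epsilon(|Q|-2)$. The new scores are therefore loose. Letting $\epsilon\to0$ gives $r(\theta)\le4\lambda$. ∎

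### B.2 Proof of Proposition 4.6

We adapt the reduction from 3-SAT to paths avoiding forbidden pairs (Gabow et al., 1976). In this proof the labels are $\{0,1\}$.

**The graph.** Given a formula with $t\ge2$ clauses, build a graph $\mathcal G$ with junctions $o_0,\dots,o_t$ and a *closing edge* $o_to_0$. For each literal occurrence in clause $j$, add a path from $o_{j-1}$ to $o_j$. This path has one spare interior vertex, and one further interior vertex for each occurrence of the opposite literal. Any two opposite occurrences thus create two vertices, which we call a *pair*. Pairs are disjoint, and paired vertices have degree two. The formula is satisfiable exactly when some cycle through the closing edge contains no complete pair.

**The model.** Each vertex $i$ carries a variable $y_i$. The closing edge scores 1 for unequal labels, and every other edge scores 1 for equal labels. For each pair $\{i,j\}$, add new variables $a,b$ and two ternary factors with scores
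$$-4ab-4\cdot\mathbf 1\{y_i\ne ab\},\qquad-4\bar a\bar b-4\cdot\mathbf 1\{y_j\ne\bar a\bar b\},$$
where $\bar a=1-a$ and $\bar b=1-b$. Call these new variables and the unpaired vertices *controls*. Attach $\Delta$ pendant variables to each control by edges. All unspecified scores are zero. Then $q=O(t^2\Delta)$.

The marginal of a variable can be shifted by $\varepsilon$ by relabeling that variable on mass $\varepsilon$ in each factor containing it. This leaves all other single-variable marginals unchanged.

**Structure of optima.** Let $\|\xi\|_\infty\le1/8$, and let $\mu$ be optimal for $\theta+\xi$ among the points with prescribed control marginals. Shifting a paired variable by $\varepsilon$ costs at most $(2\cdot\frac54+\frac14)\varepsilon=\frac{11}4\varepsilon$ outside its ternary factor. Inside the first ternary factor, consider two moves.

- Correcting $y_i$ to $ab$ on mass $\varepsilon$ gains at least $\frac{15}4\varepsilon$.
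- Moving mass $\varepsilon$ from each of $(a,b,y_i)=(1,1,1),(0,0,0)$ to $(1,0,0),(0,1,0)$ gains at least $\frac72\varepsilon$.

Both moves preserve the control marginals and gain more than they cost, so neither is available at $\mu$. The second factor is symmetric.

Hence $y_i=ab$ and $y_j=\bar a\bar b$ on the supports of these factors, and neither factor gives mass to both $(a,b)=(0,0)$ and $(1,1)$. The two factors therefore induce the same law on $(a,b)$, and
$$\mu_i(1)=(\mu_a(1)+\mu_b(1)-1)_+,\qquad\mu_j(1)=(1-\mu_a(1)-\mu_b(1))_+.\tag{11}$$

**Unsatisfiable formulas.** Let $\mu$ be a global optimum for $\theta+\xi$, where $\|\xi\|_\infty\le1/8$. By Eq. (11), every pair has a variable fixed at 0. So the fractional variables of $\mathcal G$ induce no cycle through the closing edge. The couplings of $\mathcal G$ are $\pm1/2$ and keep their signs under $\xi$, so no other cycle is frustrated. Rounding gives a random labeling of $\mathcal G$ with the marginals of $\mu$, whose expected score on $\mathcal G$ is at least that of $\mu$.

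In each pair one variable is constant, so the joint law of $(y_i,y_j)$ agrees with that of $(ab,\bar a\bar b)$ under $\mu$. Sample $(a,b)$ conditionally on $(y_i,y_j)$, and then sample each pendant variable conditionally on its control. This reproduces $\mu$ on all remaining factors. Thus $\theta+\xi$ is tight, and $r(\theta)\ge1/8$.

**Satisfiable formulas.** Let $Q$ be a cycle through the closing edge that contains no complete pair. Prescribe the marginal $1/2$ for all unpaired vertices and all variables $b$. For each pair $\{i,j\}$, prescribe $\mu_a(1)=1$ if $i\in Q$, and $\mu_a(1)=0$ otherwise. Let $\mu$ be optimal for $\theta$ under these constraints. By Eq. (11), all its marginals on $Q$ are $1/2$. It therefore scores 1 on every edge of $Q$, which no labeling does.

The optimal LP value is a concave function of the control marginals. By the relabeling above, it is 16-Lipschitz in each of them. So there are fields of magnitude at most 16 on the controls whose addition makes $\mu$ a global optimum. Spread each field evenly over the $\Delta$ pendant edges of its control. Then multiply the edge scores on $Q$ by $1+\varepsilon$, which makes the instance loose for every $\varepsilon>0$. Hence $r(\theta)\le16/\Delta$.

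The two cases differ by a factor of at least $\Delta/128$. With $\Delta=t^{\lceil3/\epsilon\rceil}$, the model has polynomial size and $q^{1-\epsilon}=O(\Delta/t)$. For large $t$, the stated approximation would therefore decide satisfiability. ∎

## References

- F. Biggs and B. Guedj. On margins and derandomisation in PAC-Bayes. *AISTATS*, 2022.
- C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. *NIPS*, 2016.
- M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.
- H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Software Engineering*, 1976.
- A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.
- P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Math. Programming*, 1984.
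- F. Harary. On the notion of balance of a signed graph. *Michigan Math. J.*, 1953.
- S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NIPS*, 2008.
- P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Computing*, 2015.
- V. Kolmogorov. Generalized roof duality and bisubmodular functions. *Discrete Applied Math.*, 2012.
- A. Kulesza and F. Pereira. Structured learning with approximate inference. *NIPS*, 2007.
- H. Lang, D. Sontag, and A. Vijayaraghavan. Optimality of approximate inference algorithms on stable instances. *AISTATS*, 2018.
- H. Lang, D. Sontag, and A. Vijayaraghavan. Block stability for MAP inference. *AISTATS*, 2019.
- J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.
- K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
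- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*. MIT Press, 2007.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- O. Meshi, M. Mahdavi, A. Weller, and D. Sontag. Train and test tightness of LP relaxations in structured prediction. *ICML*, 2016. arXiv:1511.01419.
- O. Meshi, B. London, A. Weller, and D. Sontag. Train and test tightness of LP relaxations in structured prediction. *JMLR*, 20(13):1–34, 2019.
- W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. *IJCAI*, 2021.
- J. Renegar. Some perturbation theory for linear programming. *Math. Programming*, 1994.
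- C. Wei and T. Ma. Improved sample complexities for deep neural networks and robust classification via an all-layer margin. *ICLR*, 2020.
- A. Weller, M. Rowland, and D. Sontag. Tightness of LP relaxations for almost balanced models. *AISTATS*, 2016.
- J. Yang, S. Sun, and D. M. Roy. Fast-rate PAC-Bayes generalization bounds via shifted Rademacher processes. *NeurIPS*, 2019.
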